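# The Price of Frozen Samples: Tight Exploration Bounds for R-max and C-PACE

Claude

*Autonomous unpublished manuscript*

## Abstract

R-max and its nearest neighbor counterpart C-PACE record the first $k$ transitions of each state-action pair and plan with them forever. The classical analysis takes $k$ proportional to the number of states $S$ and gives a sample complexity of order $S^2$. Pazis and Parr (2013) state that a logarithmic $k$ suffices and gives a near-linear bound. We determine the true worst case. At constant accuracy and polylogarithmic horizon, and for $k$ ranging from polylogarithmic to $S$, it is $S^{\Theta(\log S/\log k)}$ for both algorithms. The main theorem on C-PACE is therefore false, even for finite MDPs. Any fixed positive power of $S$ is enough samples for polynomial efficiency, and nothing subpolynomial is. We also show that no value of $k$ improves on $S^2$ by more than logarithmic factors, so the classical bound for R-max is tight in $S$.

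## 1 Introduction and motivation

The simplest recipe for provably efficient exploration is to try each action $k$ times, trust the resulting model, and be optimistic about everything else. This is R-max (Brafman and Tennenholtz 2002). Its analysis needs $k\gtrsim S$, so that every estimated transition distribution is accurate. With a generative model, logarithmically many samples per pair suffice for planning (Kearns and Singh 1999). Whether so sparse a model also suffices for exploration is a question going back to Kakade (2003). It matters most in continuous spaces, where the role of $S$ is played by a covering number that is exponential in the dimension.

Pazis and Parr (2013) answer yes. Their algorithm C-PACE keeps logarithmically many neighbors, and their Theorem 3.16 asserts a sample complexity that is log-linear in the covering number. The proof applies Hoeffding's inequality to the current value function as though it were independent of the samples. It is not independent of them. The samples are also the places the agent went, and so they influence which pairs are still unknown.

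This paper shows that the gap cannot be closed, and finds what is true instead. We prove the following for both algorithms.

- For every $k$, some MDP with $S$ states forces $\tilde\Omega(S^2)$ suboptimal steps, and some MDP forces $S^{\Omega(\log S/\log 2k)}$ (Theorem 3.10).
- Once $k$ exceeds a logarithmic threshold raised to a fixed power, every finite MDP with $N$ state-action pairs incurs at most $(Nk)^{O(1+\log N/\log k)}$ suboptimal steps at constant confidence (Theorem 3.13).

For the lower bound, a fixed MDP uses the agent's own table of known pairs as a writable memory. It notes where the samples fell and arranges for exactly those places to stay unexplored. For the upper bound, we show that each additional layer of such deception shrinks the set of pairs that can sustain it by a factor $k^{\Omega(1)}$.

## 2 Background

An MDP has a finite set of states, a nonempty finite set of actions at each state, rewards in $[0,1]$, a transition kernel $P$, and a discount factor $\gamma\in[1/2,1)$. We write $x=(s,a)$ for a state-action pair, $N$ for the number of pairs, and $H=1/(1-\gamma)$. For a function $Q$ on pairs, $V(s)=\max_aQ(s,a)$, and accents and superscripts carry over from $Q$ to $V$. The Bellman optimality operator is $B$, with fixed point $Q^*$. For a function $g$ on states, $Pg(x)$ is its expectation at the successor of $x$.

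The agent follows a single trajectory. At time $t$ it holds a deterministic policy $\pi_t$ and plays $\pi_t(s_t)$.

**Definition 2.1.** *Step $t$ is $\epsilon$-suboptimal if $V^{\pi_t}(s_t)<V^*(s_t)-\epsilon$. The sample complexity of exploration is the least $m$ such that, with probability at least $1-\delta$, at most $m$ steps are $\epsilon$-suboptimal.*

Our lower bounds count only steps with $Q^*(s_t,a_t)<V^*(s_t)-\epsilon$. These are suboptimal whatever the agent does afterwards.

## 3 Exploration with frozen samples

### Definitions and assumptions

**Definition 3.1.** *The agent records the first $k$ transitions $(r_i,s_i')$ of each pair. A pair is known once it has $k$ records. If $x$ has $n$ records, then*

$$\tilde Q(x)=(1-w)H+\frac wn\sum_{i=1}^n\big(r_i+\gamma\tilde V(s_i')\big),\tag{1}$$

*where $w=\lfloor n/k\rfloor$ for R-max, $w=n/k$ for C-PACE, and the sum is absent if $n=0$. Initially, and after each new record, the agent solves (1) and adopts a greedy policy. Ties may be broken by any rule that uses its observations and its own random coins.*

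Below, "the agent" means either algorithm. Equation (1) with $w=n/k$ is Definition 3.5 of Pazis and Parr when distinct pairs are at distance $1$ and the Lipschitz constant is $2H$. In this metric every function with values in $[0,H]$ is Lipschitz, so their smoothness assumption holds under any reading. Their covering number is the number of reachable pairs.

We draw in advance an independent sequence of *outcomes* for each pair, and let the $i$-th execution of the pair use the $i$-th outcome. The first $k$ outcomes of all pairs, whether or not they have been seen yet, define an empirical MDP. Its kernel is $\hat P$, its Bellman operator is $\hat B$, and its optimal function is $\hat Q^*$.

**Definition 3.2.** *Let $\pi$ be the current policy. The escape value of $s$ is $f(s)=E[\gamma^\sigma]$, where $\sigma\ge0$ is the first time at which $\pi$, started from $s$ in the true MDP, selects a currently unknown pair.*

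Thus $f(s)=1$ if $(s,\pi(s))$ is unknown, and $f(s)=\gamma Pf(s,\pi(s))$ otherwise.

### Basic lemmata

**Lemma 3.3.** *The function $\tilde Q$ takes values in $[0,H]$ and never increases over time. Moreover $\tilde Q\ge\hat B\tilde Q$, with equality at known pairs.*

*Proof.* The right side of (1) is a monotone $\gamma$-contraction on functions with values in $[0,H]$. It arises from $\hat B$ by replacing some of the $k$ terms at each unknown pair by $H$. A new record can only undo such replacements. □

**Lemma 3.4.** *Let $\tau\in(0,1]$ and $W=\lceil H\ln(2/\tau)\rceil$. With probability at least $1-\delta$, the current state has escape value above $\tau$ on at most $2NkW/(\tau\delta)$ steps.*

*Proof.* Cover these steps greedily by disjoint windows of length $W$, each beginning at such a step. Since $\gamma^W\le\tau/2$, each window produces a new record with conditional probability at least $\tau/2$. There are at most $Nk$ records, so the expected number of windows is at most $2Nk/\tau$. Apply Markov's inequality. □

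We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$. By stochastic domination, it also applies when we only have fixed upper bounds on the conditional probabilities given the past.

### The agent as a memory

In this subsection and the next, $S$ is large, and "with high probability" means with probability $1-o(1)$, uniformly in $k$ and the tie-breaking rule. Set

$$\lambda=\lceil100\ln S\rceil,\quad H=8\lambda^2,\quad h=H/2,\quad q=\frac1{kS^2},\quad c_0=(2k)^{-\lambda-1}.$$

Each pair $x$ has a *cost* in $[0,1/2]$ and pays the reward $1/2-\mathrm{cost}(x)$. Every state has a *free* action, of cost zero. Hence $V^*\equiv h$ and $Q^*(x)=h-\mathrm{cost}(x)$.

Call $b=\tilde Q-h$ the *bonus*, and write $b(s)=\max_ab(s,a)$. Equation (1) becomes

$$b(x)=(1-w)h+w\Big(-\mathrm{cost}(x)+\frac\gamma n\sum_{i=1}^nb(s_i')\Big).\tag{2}$$

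Applying (2) to the free action of a state with least bonus shows that $0\le b(s)\le h$ for all $s$. Consequently, an unknown pair has bonus at least $h/k-\mathrm{cost}(x)$.

A *sticky* action is a free action that stays in place with probability $1-q$ and otherwise moves to a designated exit. We use at most one per state. With probability at least $1-1/S$, the first $k$ outcomes of every sticky action stay in place. We assume this from now on. The exit of a sticky action is then never recorded.

A *wire* is a state whose only action is sticky. Once the agent has left a wire, that wire is known and satisfies $b=\gamma b$, so its bonus is zero. Whenever the agent has a choice of actions, then, every recorded successor that is a wire has bonus zero. An action that leads somewhere *by wire* hides its destination from the planner.

A *switch* is a state with two actions: *pass*, which is sticky, and *probe*, which costs $c_0$ and has a deterministic successor. In all our switches, every path from that successor meets a wire before it can return to the switch. So executing pass does not change the bonus of probe. A *station* is a switch whose probe leads by wire to a state called its *target*.

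**Lemma 3.5.** *The agent leaves a switch by probe if probe has positive bonus, and by pass if probe has negative bonus. In particular, a station sends its first $k$ arrivals to its target and all later arrivals to the exit of pass.*

*Proof.* The agent can leave by pass only when pass is known, in which case its bonus is $\gamma b(s)$. If probe has positive bonus, then $\gamma b(s)<b(s)$, so a known pass is not greedy. If probe has negative bonus, it is not greedy, because $b(s)\ge0$. At a station, probe has bonus at least $h/k-c_0>0$ while unknown, and bonus $-c_0$ once known. □

A *line* is a sequence of stations in which each pass exits to the next station. The *program* is a distinguished line, whose stations we call *instructions*. Its first station, *home*, is the initial state. A *trip* starts when the agent leaves the program and ends when it returns home. By Lemma 3.5, the instructions run in order and each launches exactly $k$ trips.

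**Lemma 3.6.** *Let $\lambda^4\le k\le S$. There is a gadget with $O(\lambda)$ states, called a bit, with entrances "set" and "read" and with exits $0$ and $1$ that may lead anywhere. It is initialized by $\lambda+2$ instructions. Except with probability $O(S^{-3})$, it then behaves as follows. Entering at "set" takes the agent home. Each of the first $2k$ entries at "read" leaves by exit $1$ if "set" has been used, and by exit $0$ otherwise.*

*Proof.* The gadget has these parts.

- The *reader*, which is the entrance "read", is a switch. Its probe leads to $g_1$, and its pass is exit $1$.
- The *gates* $g_1,\dots,g_\lambda$ each have one free action. It leads to $g_{i+1}$ with probability $1/8$, and otherwise by wire to the drain.
- The *flag* $g_{\lambda+1}$, which is the entrance "set", has one free action. It leads by wire to the valve.
- The *valve* is a switch. Its probe leads to the fuse. Its pass leads to a station whose target is the flag and whose own pass leads home.
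- The *fuse* has two free actions, each leading by wire to the drain.
- The *drain* is a line of $\lambda+2$ stations with target home. Its last pass is exit $0$.

The initializing instructions have as targets, in order, the valve, the reader, $g_2,\dots,g_\lambda$, and the fuse.

The first $k$ trips make the valve's probe known and visit the fuse $k$ times. The next $\lambda k$ trips make the reader's probe and all the gates known. The expected number of these trips that reach the flag is $k\sum_{i=1}^\lambda8^{-i}\le k/7$. Except with probability $2^{-k}+\lambda(7/8)^k$, fewer than $k$ of them do so, and every gate records at least one forward move.

During these trips the fuse has had fewer than $2k$ visits, so its bonus is at least $h/k$. The valve's probe therefore has positive bonus, and each trip that reaches the flag continues through the fuse to the drain.

The last $k$ trips bring the number of visits to the fuse to at least $2k$. At the fuse, unknown actions have positive bonus and known actions have bonus zero, so both actions are now known. From here on the valve's probe has bonus $-c_0$, and the agent always leaves the valve by pass. All $(\lambda+2)k$ initializing trips went home through the drain. The drain is thus exactly used up, and it sends every later arrival to exit $0$.

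The flag is still unknown. While it stays unknown, (2) gives the reader's probe a bonus of at least $h(\gamma/k)^{\lambda+1}-c_0>0$. So a read enters the gates and leaves by exit $0$, unless it reaches the flag. The chance that any of $2k$ reads does so is at most $2k8^{-\lambda}$.

When "set" is first used, the station behind the valve returns the agent to the flag $k$ times and then sends it home. The flag is now known. The flag and the gates have bonus zero, and the reader's probe has bonus $-c_0$. All later reads leave by exit $1$, and all later uses of "set" lead home. □

### Inefficient exploration

Let $M=\lfloor S/\lambda^5\rfloor$. Until Theorem 3.10, assume that $k\ge\lambda^4$ and fix $\ell\ge1$ with

$$(2k)^\ell\le M/\lambda^4.\tag{3}$$

Then $\ell\le\lambda/100$, and $m=\lfloor M/(2k)^\ell\rfloor$ is at least $\lambda^4$.

The *trap* consists of a root node in layer $0$, then $M$ nodes in each of layers $1,\dots,\ell$, and finally $\lambda^3M$ leaves in layer $\ell+1$.

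A node $y$ is a chain of states $y_1,\dots,y_\lambda$, entered at $y_1$. Each of these states has two actions, labeled in an independent random order. The action *stop* is free and leads by wire to "set" of a bit called $\mathrm{bit}(y)$. The action *go* costs $c=\sqrt2-1$ and leads from $y_i$ to $y_{i+1}$.

We call go at $y_\lambda$ the *jump* of $y$. In layers below $\ell$, the jump leads to a uniformly random node of the next layer. In layer $\ell$, it leads to a uniformly random entry of a fixed list $\Gamma(y)$, which consists of $m$ leaves drawn independently and uniformly when the MDP is built. A leaf $z$ is a state with one free action, leading by wire to "set" of $\mathrm{bit}(z)$. Each leaf also has a second bit, $\mathrm{bit}'(z)$. The exits are as follows.

| Bit | Exit 0 | Exit 1 |
|---|---|---|
| $\mathrm{bit}(y)$ | home | $y_\lambda$ |
| $\mathrm{bit}(z)$ | "set" of $\mathrm{bit}'(z)$ | home |
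| $\mathrm{bit}'(z)$ | home | $z$ |

The program initializes all bits and then runs three phases.

1. Two instructions target the last state of the root. Then, for $j=1,\dots,\ell$ and each node $y$ in layer $j$, two instructions read $\mathrm{bit}(y)$.
2. For each leaf $z$, one instruction reads $\mathrm{bit}(z)$ and the next reads $\mathrm{bit}'(z)$.
3. For $j=\ell,\dots,1$, for $i=\lambda,\dots,1$, and for each node $y$ in layer $j$, two instructions target $y_i$.

The last pass of the program leads to the first state of the root, so all later trips start there. The MDP has $O(\lambda^4M)\le S$ states, and with high probability all bits work as in Lemma 3.6.

Call the root *marked*, along with every node $y$ or leaf $z$ for which $\mathrm{bit}(y)$ or $\mathrm{bit}(z)$ is set in phase 1. The idea is that phase 1 marks the descendants of the root in the recorded model, and phases 2 and 3 remove the bonus from everything else.

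Let $J_0$ contain only the root. For $j<\ell$, list the first $2k$ jump outcomes of every node in $J_j$, and let $J_{j+1}$ be the set of nodes in this list. Thus $|J_j|\le(2k)^j$. For a node $y$ in layer $j<\ell$, define $J^{-y}$ in the same way as $J_{j+1}$, but from $J_j\setminus\{y\}$. For $y$ in layer $\ell$, let $J^{-y}$ be the union of the lists $\Gamma(y')$ over $y'\in J_\ell\setminus\{y\}$.

**Lemma 3.7.** *With high probability, all of the following hold.*

*(a) Every node has more than $\lambda/4$ states at which the first action tried is stop.*

*(b) No node appears more than $\lambda/4$ times in the list defining $J_j$, for any $j$. No leaf appears more than $\lambda$ times in the lists $\Gamma(y)$, $y\in J_\ell$, taken together.*

*(c) For every node $y$, at most $k/(2H)$ of its first $k$ jump outcomes lie in $J^{-y}$.*

*(d) No leaf is reached by more than $k/4$ jumps during the program.*

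*Proof.* Each part uses a union bound over at most $S$ nodes or leaves.

(a) The labeling at a state is independent of everything seen before the first action there. So we may decide in advance, by independent fair coins, whether that action will turn out to be stop. By Hoeffding's inequality a given node fails with probability at most $e^{-\lambda/8}$.

(b) Conditionally on $J_{j-1}$ in the first case and on $J_\ell$ in the second, each count is binomial with mean at most $1$. Apply the Chernoff bound.

(c) The set $J^{-y}$ is independent of $\Gamma(y)$ and of the outcomes of $y$. By (3) and the choice of $m$, it occupies at most a fraction $\lambda^{-3}$ of its layer. If $y$ is in layer $\ell$, then except with probability $2^{-6\lambda}$ at most $6m/\lambda^3$ entries of $\Gamma(y)$ lie in it. So in every layer, each outcome lies in $J^{-y}$ with probability at most $6/\lambda^3$. Apply the Chernoff bound with $t=k/(2H)\ge\lambda^2/16$.

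(d) At most $2k(\lambda+1)M\ell$ trips of the program enter the trap below layer $\ell$. Each arrives at a given node of layer $\ell$ with conditional probability at most $1/M$. At most $2k(\lambda+1)$ further trips enter that node directly. So with high probability every node in layer $\ell$ jumps at most $14k(\lambda+1)\ell\le k\lambda^2$ times.

With high probability, each leaf also appears at most $6m/\lambda^3$ times in all the lists $\Gamma(y)$ together. Given such lists, its expected number of appearances among the first $k\lambda^2$ outcomes of all nodes in layer $\ell$ is at most $6k/\lambda$. Apply the Chernoff bound with $t=k/4$. □

**Lemma 3.8.** *Let $C$ be a set of nodes and leaves that contains every recorded jump outcome of its nodes. If every leaf of $C$ has been visited at most $k/2$ times, then every go action in every node of $C$ has positive bonus.*

*Proof.* The leaves of $C$ have bonus at least $h/2=2\lambda^2$. We have $c\le1/2$, and $\gamma b\ge b-1/2$ for $b\le h$. By (2) and induction, a go action of $C$ that is $d$ steps from the leaves has bonus at least $2\lambda^2-d$. Finally, $d\le(\ell+1)\lambda\le\lambda^2$. □

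**Lemma 3.9.** *With high probability, the number of times the agent plays go is at least*

$$\frac{kM}{100\lambda}\prod_{j=1}^\ell\frac M{(2k)^j}.$$

*Proof.* We follow the run on the events of Lemmata 3.6 and 3.7.

*Phase 1.* By (d), Lemma 3.8 applies throughout this phase with $C$ equal to the whole trap. Suppose inductively that the marked nodes of layer $j$ lie in $J_j$, and that no trip has yet jumped out of layer $j$.

Each marked node $y$ of layer $j$ now receives $2k$ trips at $y_\lambda$, and unmarked nodes receive none. A known stop has bonus zero, so stop is played at most $k$ times at $y_\lambda$. Thus $y$ jumps between $k$ and $2k$ times. By (b), each node of the next layer is entered at most $\lambda/4$ times. By (a), more than $\lambda/4$ visits to a node end in stop before any visit crosses it. So each of these trips stops in the node where it lands and marks that node. Likewise, a trip that lands on a leaf marks it. This completes the induction.

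At the end of the phase, the jump of every marked node is known, and all its recorded outcomes are marked. These records never change. If $y$ is unmarked, the marked elements of the next layer all lie in $J^{-y}$.

*Phase 2.* For an unmarked leaf $z$, the first instruction sets $\mathrm{bit}'(z)$ and the second visits $z$ a total of $k$ times. Hence $b(z)=0$. Marked leaves are not visited.

*Phase 3.* We claim that all states of unmarked nodes acquire bonus zero. By Lemma 3.3, a zero bonus is permanent. Let $y$ be unmarked, and suppose that the unmarked part of the next layer already has bonus zero. By (c), the jump of $y$, if known, has bonus at most

$$-c+h/(2H)=-c+1/4<0.$$

A known stop has bonus zero. So as long as $b(y_\lambda)>0$, every visit to $y_\lambda$ makes a new record, and $2k$ visits force $b(y_\lambda)=0$. The same argument applies in turn to $y_{\lambda-1},\dots,y_1$, where a known go has bonus $-c$. This proves the claim.

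The bonus of go at $y_1$ is now $(1-w)h-wc$. It is at most $b(y_1)=0$. It is not equal to zero, since $c$ is irrational while $w$ and $h>0$ are rational. So from now on the agent stops as soon as it enters an unmarked node.

*After the program.* Every trip starts at the root, and can reach a leaf only through marked nodes. Each jump has a fresh outcome. By (b), and because $m\ge M/(2(2k)^\ell)$, a trip reaches a given leaf with conditional probability at most

$$\frac\lambda{Mm}\prod_{j=1}^{\ell-1}\frac{(2k)^j}M\;\le\;p:=\frac{2\lambda}M\prod_{j=1}^\ell\frac{(2k)^j}M.$$

This bound uses only properties of the lists $\Gamma$ and of the history up to the end of the program. So with high probability, no leaf is reached more than $k/4$ times in the next $T=\lfloor k/(24p)\rfloor$ trips. Together with (d), this keeps every marked leaf at no more than $k/2$ visits.

Lemma 3.8 therefore applies to the marked set throughout these trips. At most $k$ of them stop at the first state of the root, so the agent plays go at least $T-k$ times. This exceeds the stated bound. □

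**Theorem 3.10.** *Let $S$ be sufficiently large, $\lambda=\lceil100\ln S\rceil$, and $\gamma=1-1/(8\lambda^2)$. For either algorithm, every $k\ge1$, and every tie-breaking rule, there is an MDP with at most $S$ states and at most two actions per state on which, with probability at least $9/10$, the number of $\frac14$-suboptimal steps is at least*

$$\max\Big\{S^2/\lambda^{12},\ S^{\ln S/(3\ln2k)}\Big\}.$$

*Proof.* *Suppose that $\lambda^4\le k\le M/(2\lambda^4)$.* Every go is $\frac14$-suboptimal, since $c>1/4$. With $\ell=1$, Lemma 3.9 gives $M^2/(200\lambda)\ge S^2/\lambda^{12}$ such steps.

Now take the largest $\ell$ allowed by (3). Then $2k\le M^{1/\ell}$, so the product in Lemma 3.9 is at least $M^{(\ell-1)/2}$, and the lemma gives at least $M^{(\ell+1)/2}$ steps. Since $\ell+1>\ln(M/\lambda^4)/\ln2k$, this is at least $S^{\ln S/(3\ln2k)}$.

Use the better of the two choices. By averaging, we may fix the lists $\Gamma$ and the action labels.

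*Suppose that $k>M/(2\lambda^4)$.* Use a line of $\lfloor S/3\rfloor$ stations with target home, ending in an absorbing state, and raise the cost of probe to $1/2$. Probe has positive bonus while it has at most $k/2$ records, and negative bonus once known. So the agent plays it at least $k/2$ times at every station. The total exceeds $S^2/\lambda^{12}$, which is the larger term in this range.

*Suppose that $k<\lambda^4=H^2/64$.* Here we use different rewards. Take a state with two actions, both paying zero. The safe action leads to a wire paying $1/2-1/H$ per step. The risky action leads, with equal probabilities, to a wire paying $1$ or a wire paying $0$. Join $\lfloor S/4\rfloor$ copies in a cycle through the exits of their wires. The safe action is worse by $\gamma-O(qH^2)>1/4$.

Let $\hat p$ be the fraction of good outcomes among the first $k$ outcomes of a risky action. The variable $Z=2\sqrt k(\hat p-1/2)$ is symmetric, with $EZ^2=1$ and $EZ^4\le3$. The Paley–Zygmund inequality gives $\Pr(Z\le-1/4)\ge1/8$. So with high probability some copy has $\hat p\le1/2-1/(8\sqrt k)<1/2-1/H$. In that copy the risky action is never greedy once it is known. The agent plays the safe action there infinitely often. □

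### Approximation

We turn to the upper bound, for an arbitrary finite MDP and arbitrary $\gamma\in[1/2,1)$. Let $\epsilon,\delta\in(0,1)$, and assume

$$k\ge\big(C_0H\ln(2N/\delta)/\epsilon\big)^{10}\tag{4}$$

for a large absolute constant $C_0$. Put

$$\Lambda=\lfloor k^{1/10}\rfloor,\qquad\ell=\lceil2\log_\Lambda N\rceil+4,\qquad p_0=\frac\delta{4kN^2}.$$

In particular $\Lambda\ge16H/\epsilon$ and $N^2\Lambda^4\le\Lambda^\ell\le N^2\Lambda^5$.

To *pin* a set $X$ of pairs is to prescribe values in $[0,H]$ on $X$ and solve $Q=\hat BQ$ on the remaining pairs. The solution is unique and lies in $[0,H]$. It is monotone and 1-Lipschitz, in the maximum norm, in the prescribed values. It does not depend on the outcomes of the pinned pairs.

The next lemma says that functions described by few pins can mislead the empirical model only at far fewer pairs.

**Lemma 3.11.** *With probability at least $1-3\delta/4$, all of the following hold.*

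*(a) $\|\hat Q^*-Q^*\|_\infty\le1/\Lambda$.*

*(b) If $\hat P(s'|x)>0$, then $P(s'|x)\ge p_0$.*

*(c) Let $V$ and $V'$ come from pinning any sets $X$ and $X'$ at any values. Let $u\in\{\Lambda^{-\ell},\dots,\Lambda^{-1},1,\Lambda\}$, and let $g$ be $V'-V$ clipped to $[0,u]$. Then*

$$\big|\{x:\hat Pg(x)-Pg(x)>u/\Lambda^2\}\big|\le(|X|+|X'|)/\Lambda^4.$$

*Proof.* We allow failure probability $\delta/4$ for each part.

(a) Apply Hoeffding's inequality to the fixed function $Q^*$. Then

$$\|\hat Q^*-Q^*\|_\infty\le H\|\hat BQ^*-BQ^*\|_\infty\le H^2\sqrt{\ln(8N/\delta)/(2k)}\le1/\Lambda.$$

(b) There are $Nk$ outcomes, and each lands on a state of probability below $p_0$ with probability at most $Np_0$.

(c) Suppose that the set in question, $Y$, has size $a>(|X|+|X'|)/\Lambda^4$. In each of the two solutions, pin the pairs of $Y$ as well, at the values they already have. This changes neither solution, and there are now at most $2\Lambda^4a$ pins in total. Round all pinned values down to multiples of $u/(8\Lambda^2)$. The function $g$ moves by at most $u/(4\Lambda^2)$, so the new $g$ satisfies

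$$\hat Pg(x)-Pg(x)>u/(2\Lambda^2)\quad\text{for all }x\in Y.\tag{5}$$

Now fix $u$, $Y$, and the two rounded lists of pins, and condition on the outcomes of all pairs outside $Y$. This determines $g$. The outcomes of the pairs in $Y$ remain independent. By Hoeffding's inequality, (5) has probability at most $\exp(-ak/(2\Lambda^4))\le\exp(-a\Lambda^6/2)$.

A rounded pin takes one of at most $\Lambda^{\ell+4}\le N^2\Lambda^9$ values. For given $a$, there are therefore at most $(N\Lambda)^{O(\Lambda^4a)}$ choices of $u$, $Y$, and the lists. The total failure probability is at most

$$\sum_{a\ge1}\exp\Big(a\Lambda^4\big(O(\ln(N\Lambda))-\Lambda^2/2\big)\Big),$$

which is at most $\delta/4$ by (4). □

The rest of this subsection is deterministic and takes place on the event of Lemma 3.11. Fix any time, with its function $\tilde Q$, policy $\pi$, and escape value $f$.

Let $Q^X$ be the solution obtained by pinning $X$ at the values of $\tilde Q$. Lemma 3.3 and monotonicity give

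$$\hat Q^*=Q^\emptyset\le Q^X\le Q^Y\le\tilde Q\qquad\text{for }X\subseteq Y.$$

Define $D^X(s)=\tilde Q(s,\pi(s))-Q^X(s,\pi(s))$. Since $\pi$ is greedy,

$$0\le\tilde V-V^X\le D^X\le H.$$

Say that $X$ is *$(e,\tau)$-good* if $D^X(s)\le e$ whenever $f(s)\le\tau$. Such a set accounts, up to error $e$, for all of the agent's optimism at the states from which it rarely escapes. We will show that the empty set is good for a small enough $\tau$.

**Lemma 3.12.** *Let $\theta=\gamma p_0\Lambda^{-\ell-2}$. For $0\le j\le\ell$, and for every integer power $e$ of $\Lambda$ with $e\ge\Lambda^{j-\ell-1}$, there is an $(e,\theta^j)$-good set of size at most $(4/\Lambda)^jNH/e$. In particular, the empty set is $(1/\Lambda,\theta^\ell)$-good.*

*Proof.* If $e\ge H$, the empty set works, so assume $e\le1$. For $j=0$, pin every pair.

To pass from $j$ to $j+1$, let $e\ge\Lambda^{j-\ell}$, $\tau=\theta^j$, and $u=\Lambda e$. By induction there are a $(u,\tau)$-good set $X_0$ and an $(e/\Lambda,\tau)$-good set $X'$ of the stated sizes. For $i\ge0$, let $g_i$ be $V^{X'}-V^{X_i}$ clipped to $[0,u]$, and put

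$$X_{i+1}=X_i\cup\{x:\hat Pg_i(x)-Pg_i(x)>e/\Lambda\}.$$

Write $D_i=D^{X_i}$. We show that $X_I$ is the required set, where $I=\Lambda^2$.

*Accuracy.* Since $V^{X'}\le\tilde V$, we have $g_i\le D_i$ everywhere. At states with $f\le\tau$, we have $\tilde V-V^{X_i}\le u$ and $\tilde V-V^{X'}\le e/\Lambda$, and hence

$$\tilde V-V^{X_i}\le g_i+e/\Lambda.\tag{6}$$

We claim that for all $i$ and $s$,

$$D_i(s)\le\gamma^iu+\frac{2He}\Lambda+\frac{Hf(s)}{\gamma p_0\tau}.\tag{7}$$

If $f(s)>\gamma p_0\tau$, the last term alone exceeds $H$, and (7) holds. So let $f(s)\le\gamma p_0\tau$ and $x=(s,\pi(s))$. The case $i=0$ holds because $X_0$ is good.

For the inductive step, note that $x$ is known and $f(s)=\gamma Pf(x)$. By Lemma 3.11(b), every recorded successor of $x$ has $f\le\tau$. If $x\in X_{i+1}$, then $D_{i+1}(s)=0$. Otherwise, (6) and the definition of $X_{i+1}$ give

$$D_{i+1}(s)\le D_i(s)=\gamma\hat P(\tilde V-V^{X_i})(x)\le\gamma\Big(\hat Pg_i(x)+\frac e\Lambda\Big)\le\gamma\Big(PD_i(x)+\frac{2e}\Lambda\Big).$$

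Substitute (7) for $D_i$, and use $\gamma(H+1)\le H$ and $\gamma Pf(x)=f(s)$. This proves (7) for $i+1$.

For $i=I$ and $f(s)\le\theta\tau$, the three terms of (7) are at most $e/4$, $e/2$, and $e/4$. So $X_I$ is $(e,\theta^{j+1})$-good.

*Size.* Since $e/\Lambda=u/\Lambda^2$, Lemma 3.11(c) gives

$$|X_{i+1}|+|X'|\le(1+\Lambda^{-4})(|X_i|+|X'|).$$

As $(1+\Lambda^{-4})^I\le1+2\Lambda^{-2}$, we obtain

$$|X_I|\le2|X_0|+\frac{2|X'|}{\Lambda^2}\le\Big(\frac4\Lambda\Big)^j\frac{NH}e\Big(\frac2\Lambda+\frac2\Lambda\Big),$$

as required.

Finally, take $j=\ell$ and $e=1/\Lambda$. The size bound is at most $\Lambda^{-\ell/2}NH\Lambda<1$, so the set is empty. □

### The cost of exploration

**Theorem 3.13.** *There are absolute constants $C_0$ and $C$ such that, on every finite MDP and for every $k$ satisfying (4), both algorithms have sample complexity of exploration at most*

$$(Nk/\delta)^{C(1+\ln N/\ln k)}.$$

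*Proof.* Work on the event of Lemma 3.11 and fix any time. Suppose that $f(s)\le\theta^\ell$, and let $x=(s,\pi(s))$. Lemmata 3.11(a) and 3.12 give

$$V^*(s)\le\hat V^*(s)+\frac1\Lambda\le\tilde Q(x)+\frac1\Lambda\le\hat Q^*(x)+\frac2\Lambda\le Q^*(x)+\frac3\Lambda.$$

Let $\Delta=V^*-V^\pi$. At such states, $\Delta(s)\le3/\Lambda+\gamma P\Delta(x)$ and $f(s)=\gamma Pf(x)$. At all other states, $\Delta\le H\le Hf/\theta^\ell$.

Consider the function $\Delta-3H/\Lambda-Hf/\theta^\ell$. At each state it is either nonpositive or at most $\gamma$ times its own maximum. It is therefore nonpositive everywhere.

Since $3H/\Lambda\le\epsilon/2$, every $\epsilon$-suboptimal step has $f(s_t)>\epsilon\theta^\ell/(2H)$. Apply Lemma 3.4 with this threshold and failure probability $\delta/4$. The bound follows because $1/\theta\le(Nk/\delta)^{O(1)}$, $H/\epsilon\le k$, and $\ell=O(1+\ln N/\ln k)$. □

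The two halves combine into our main theorem.

**Theorem 3.14.** *Let $\epsilon=1/4$, $\delta=1/10$, $\lambda=\lceil100\ln S\rceil$, and $H=8\lambda^2$. For either algorithm and any tie-breaking rule, let $\mathcal C(S,k)$ be the largest sample complexity over MDPs with at most $S$ states and at most two actions per state. For large $S$,*

$$\mathcal C(S,k)=S^{\Theta(\ln S/\ln k)}\qquad\text{uniformly for }\lambda^{31}\le k\le S,$$

*and*

$$S^2\lambda^{-12}\le\min_{k\ge1}\mathcal C(S,k)\le S^2\lambda^{O(1)}.$$

*Proof.* Condition (4) holds for $k\ge\lambda^{31}$. So everything except the last inequality follows from Theorems 3.10 and 3.13.

The last inequality is the classical argument. Take $k=S\lambda^{10}$. Hoeffding's inequality and a union bound over pairs and sets of states show that, with high probability, every row of $\hat P$ is within $O(\lambda^{-5})$ of the truth in $\ell_1$. The empirical mean rewards are at least as accurate. Hence $\|\hat BQ-BQ\|_\infty\le1/(16H)$ for all $Q$ with values in $[0,H]$ simultaneously.

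Lemma 3.3 now gives $\tilde V\ge V^*-1/16$ and $\tilde V-V^\pi\le1/16+Hf$. Every $\frac14$-suboptimal step thus has $f(s_t)>1/(8H)$, and Lemma 3.4 applies. □

## 4 Related Work

### PAC optimal exploration

Polynomial guarantees for exploration begin with $E^3$ (Kearns and Singh 2002) and R-max (Brafman and Tennenholtz 2002). For $A$ actions, the standard bound for R-max is $\tilde O(S^2AH^6/\epsilon^3)$ (Kakade 2003; Strehl, Li, and Littman 2009). The known lower bounds apply to all algorithms and are nearly linear in $SA$ (Strehl, Li, and Littman 2009; Lattimore and Hutter 2012). They leave open whether the extra factor of $S$ belongs to R-max or to its analysis. Theorem 3.14 shows that it belongs to R-max. Apart from the claim examined here, we know of no earlier guarantee for these two algorithms with $k=o(S)$ in general MDPs.

Near-linear bounds are known for Delayed Q-learning (Strehl et al. 2006) and MoRmax (Szita and Szepesvári 2010). In metric spaces, optimistic Q-learning has comparable guarantees for episodic problems (Song and Sun 2019; Sinclair, Banerjee, and Yu 2019). These methods keep learning from pairs that they have already sampled $k$ times, and our results do not affect them. In particular, the modifications that turn R-max into MoRmax save a real factor of nearly $S$.

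### Other forms of sample reuse

With a generative model, one sparse empirical MDP is enough for near-optimal planning (Kearns and Singh 1999; Azar, Munos, and Kappen 2013). Agarwal, Kakade, and Yang (2020) remove the dependence between a value function and the samples of one state by making that state absorbing and discretizing its value. Lemma 3.11(c) applies their device to many pairs at once. Zhang et al. (2024) control the dependence created by online sampling through a union bound over profiles of visit counts, for an algorithm that keeps refreshing its model.

The principle that short descriptions limit overfitting is familiar from adaptive data analysis (Dwork et al. 2015). The shrinking sets of Lemma 3.12 resemble the decoding of expander codes (Sipser and Spielman 1996). Computing with a single token that moves through switches goes back at least to Chalcraft and Greene (1994), and the nodes of our trap are the usual combination locks.

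## 5 Consequences for C-PACE

In Theorem 3.16 of Pazis and Parr, take $\delta=1/10$ and set all four error parameters to $1/(28H)$, which gives accuracy $1/4$. On the MDPs of Theorem 3.10, their statement permits

$$k=\lceil784H^4\ln(40S)\rceil=O(\log^9S),$$

and it promises $S\,\mathrm{polylog}(S)$ suboptimal steps with probability at least $9/10$. With probability at least $9/10$, the actual number is $S^{\Omega(\log S/\log\log S)}$. The theorem is therefore false. With this $k$, C-PACE is not efficient in the sense of their Definition 2.2.

The step that fails is their Lemma 3.13. When our program ends, every recorded outcome of the root's jump has bonus at least $H/8$, while almost every true outcome has bonus zero. The empirical and true backups differ by more than $H/10$, although the lemma bounds the difference by $1/(28H)$.

The counterexample can be placed at well-separated points of a continuous space, since their covering number counts only reachable pairs. If a common action set is wanted, duplicate each lone action and put the copy at distance zero.

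Theorem 3.13 is stated for finite MDPs because smoothness of $Q^*$ alone permits a cruder failure. Take states $s_1,\dots,s_{k+1}$ at distance zero from one another, and states $u_1,\dots,u_k$ far from all others. There are two actions, far apart in the metric, one free and one of cost $1/2$. At $s_i$ the free action stays in place. The costly action leads to $u_i$ if $i\le k$, and stays in place if $i=k+1$. Both actions at $u_i$ lead to $s_{i+1}$. Here $Q^*$ does not depend on the state at all.

Start at $s_1$. Each $u_i$ keeps an untried action, so the costly action keeps a bonus of at least $\gamma H/2-1/2$, which is positive for $\gamma>1/2$. Once the free action is known, its bonus is $\gamma$ times that of the state, so it is never greedy again. C-PACE then plays the costly action forever.

Neither example bears on the HIV experiment of Pazis and Parr, which uses smooth deterministic dynamics.

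## 6 Future work

The constant in the exponent of Theorem 3.14 is undetermined. Condition (4) also asks for more samples than the smallest $k$ that Pazis and Parr allow, and we have not optimized its tenth power.

The memory of Lemma 3.6 relies on very small differences in value. It therefore uses exact planning, as both algorithms prescribe. We do not know whether random perturbations of the planner would give a better worst case with the same frozen samples.

Finally, the lower bound already covers continuous spaces, but the upper bound does not. It is open whether C-PACE is quasi-polynomial in the covering number when the transition kernel itself is Lipschitz.

## 7 Conclusion

A model with polylogarithmically many samples per pair is enough for planning. For R-max and C-PACE, which never revise that model, it is not enough for efficient exploration. Their worst-case cost is $S^{\Theta(\log S/\log k)}$: quasi-polynomial for polylogarithmic $k$, polynomial when $k$ is any fixed positive power of $S$, and never better than quadratic up to logarithmic factors.
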